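# Approximating General Sparsest Cut within $O(\sqrt{\log k})$ in Nearly Linear Time using Multiplicative Weights and Billiards

Claude

*Autonomous unpublished manuscript*

## Abstract

*The best approximation ratio known for Sparsest Cut with $k$ arbitrary demands is $O(\sqrt{\log k})$, obtained by rounding a semidefinite program with triangle inequalities. We reach this ratio with a randomized algorithm that runs in $\tilde O(m+k)$ time on undirected graphs with $m$ edges, assuming polynomially bounded weights and unit-cost real arithmetic. Under the same assumptions we approximate Min UnCut within $O(\sqrt{\log n})$ in $\tilde O(m)$ time, and we show that expander flows exist for arbitrary demand graphs. The main new tool is a measure-preserving billiard driven by a vector-valued flow. It replaces the chaining argument of Arora, Rao and Vazirani.*

## 1. Introduction

General (or non-uniform) SPARSEST CUT asks for

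$$\Phi=\min_{S\subset V,\ w(\partial S)>0}\ \frac{c(\partial S)}{w(\partial S)}. \tag{1}$$

Here $G=(V,E)$ is a connected undirected graph with $n$ vertices, $m$ edges and capacities $c$. A second graph $H$ on $V$ has $k\ge2$ edges, the *demands*, with weights $w$. The pairs separated by $S$ are denoted $\partial S$.

Linear programming approximates (1) within $O(\log k)$ [7, 16]. Arora, Rao and Vazirani [6] used a semidefinite program (SDP) with triangle inequalities to get $O(\sqrt{\log n})$ for uniform demands. The same ratio followed for MIN UNCUT [1], which asks for a bipartition minimizing the weight of uncut edges. For general demands the ratio was lowered in [10, 5], and Chang, Naor and Ren [9] brought it to $O(\sqrt{\log k})$. This matches the integrality gap [18].

Solving these SDPs is expensive. Arora, Hazan and Kale [3] developed multiplicative weights (MW) solvers for several of them. They named general SPARSEST CUT as a problem on which their method fails, because the additive error must be tiny. They also observed that the combinatorial alternative, the *expander flows* of [6], was available only for uniform SPARSEST CUT.

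The uniform problem has since become much faster [2, 12, 4]. Sherman [22] obtains ratio $O(\sqrt{(\log n)/\tau})$ from $\tilde O(n^\tau)$ maximum flows; see [14] for recent work on separators. Arora and Kale [4] extended the primal-dual approach to MIN UNCUT, and Soma, Ye and Yoshida [25] approximate the related bipartiteness ratio within $O(\log n)$ in nearly linear time. For general demands, fast algorithms give polylogarithmic ratios [17, 20, 19]. The published algorithms that we know with ratio $o(\log k)$ on all inputs solve the SDP.

**Our work.** We obtain the ratio of [9] in nearly linear time.

Our first contribution is a replacement for chaining. We compute one flow whose values are vectors. A particle with a Gaussian momentum $g$ follows the projection of this flow onto $g$, and $g$ is reflected at terminals. The motion preserves a known measure, which bounds the congestion. If the particle stayed in a small region of the current SDP solution, the reflections would all push $g$ in one direction, and the invariant measure rules this out. So the particle travels far, and its path gives the dual information that MW needs.

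Our second contribution is a way to reduce the width when capacities are unequal. We sample only a few long paths and attach their ends to well-connected vertices.

Several ingredients are borrowed. The reflection rule is that of the bouncy particle sampler [8]. Charging each distance scale to a local growth rate comes from [15], and the square root of that rate is the quantity identified in [9], although we use no lemma from either paper. Preconditioning flow problems by cuts follows [23], and the outer loop is that of [4].

### 1.1. Overview of our results

Capacities and demands are positive integers of size $n^{O(1)}$. Real arithmetic, elementary functions and sampling of real random variables have unit cost. We write $\tilde O$ to hide powers of $\log n$, and *nearly linear* means $\tilde O(m+k)$.

**Theorem 1** *A cut of sparsity $O(\sqrt{\log k})\,\Phi$ can be found with high probability in $\tilde O(m+k)$ time.*

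A weighted graph $F$ on $V$ is *routable with congestion $\alpha$* if its edges, read as simultaneous demands, can be routed within capacities $\alpha c$. This implies $F(\partial S)\le\alpha\, c(\partial S)$ for all $S$. Let $L_F$ denote the Laplacian of $F$.

**Theorem 2** *Some graph $F$ is routable with congestion 1 and satisfies $L_F\succeq\Omega(\Phi/\sqrt{\log k})\,L_H$.*

**Theorem 3** MIN UNCUT *can be approximated within $O(\sqrt{\log n})$ with high probability in $\tilde O(m)$ time.*

| Problem | Earlier work | This paper |
|---|---|---|
| General SPARSEST CUT | $O(\sqrt{\log k})$ by solving the SDP [9]; polylog in $\tilde O(m+k)$ [19, 20] | $O(\sqrt{\log k})$ in $\tilde O(m+k)$ |
| Uniform SPARSEST CUT | $O(\sqrt{(\log n)/\tau})$ with $\tilde O(n^\tau)$ flows [22] | $O(\sqrt{\log n})$ in $\tilde O(m)$ |
| MIN UNCUT | $O(\sqrt{\log n})$ in $\tilde O(n^3)$ [4] | $O(\sqrt{\log n})$ in $\tilde O(m)$ |

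**Figure 1. Ratios and running times.** The second row is Theorem 1 with a constant-degree expander as $H$.

Constants and logarithmic factors are not optimized. The trees, random features and random projections used below are correct with high probability, and we assume that they are.

## 2. An outline of the method

Given vectors $v_x$ for $x\in V$, the *energy* of a weighted graph $F$ is $\mathrm{en}(F)=\sum_{xy}F_{xy}\|v_x-v_y\|^2$. Distances between vertices always refer to these vectors. In each round we find either a sparse cut or a graph of low congestion whose energy is comparable to $\mathrm{en}(H)$. The net outflow of a flow $f$ is written $\operatorname{div}f$.

**Step I: Bounding the width with a tree.**

**Fact 1** ([20], with the flow algorithm of [19]) *There is $Q=\mathrm{polylog}(n)$ with the following property. For a connected graph with polynomially bounded capacities, one can compute in nearly linear time a laminar family of proper vertex sets, called clusters. It contains all singletons, and each vertex lies in at most $Q$ clusters. If a zero-sum vector $b$ has $|b(C)|\le c(\partial C)$ for every cluster $C$, then a flow of congestion at most $Q$ with divergence $b$ can be found in nearly linear time.*

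Fix such a family for $G$. Let $\lambda(x,y)$ be the least $c(\partial C)$ over clusters separating $x$ from $y$, with $\lambda(x,x)=\infty$. Let $B$ be the vertex-by-cluster matrix with entries $B_{x,C}=\mathbf 1[x\in C]/\sqrt{c(\partial C)}$.

**Lemma 1**

(a) *The rows of $B$ satisfy $\|B_x-B_y\|^2\le 2Q/\lambda(x,y)$.*

(b) *If $F(\partial C)\le\alpha\,c(\partial C)$ for all clusters, then $\|B^TL_FB\|\le2Q\alpha$.*

(c) *Every $S$ has a vector $\chi_S$ with $B\chi_S-\mathbf 1_S$ constant and $\|\chi_S\|^2\le Q\,c(\partial S)$.*

PROOF: At most $2Q$ clusters separate a pair. This gives (a), and (b) follows by Cauchy–Schwarz.

For (c), arrange the clusters in a tree with root $V$, where the edge above $C$ has capacity $c(\partial C)$. By Fact 1, a tree flow from the leaves in $S$ to the other leaves has value at most $Q\,c(\partial S)$. So $\mathbf 1_S$ extends to a 0/1 labeling of the tree that cuts at most this capacity. Let $\chi_S(C)$ be $\sqrt{c(\partial C)}$ times the difference between the labels of $C$ and its parent. □

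**Step II: Flow problems by multiplicative weights.**

**Fact 2** ([3, Theorem 1]) *Consider $n^{O(1)}$ affine constraints $\ell_i\ge0$ on a convex set $\mathcal P$, where $|\ell_i|$ and $1/\eta$ are at most polylogarithmic. MW proposes polylogarithmically many convex combinations of the $\ell_i$ in turn. If each is answered by a point of $\mathcal P$ where it is nonnegative, then the average answer has $\ell_i\ge-\eta$ for all $i$.*

**Lemma 2** *Take polylogarithmically many graphs $G_j$ of nearly linear size, with clusters from Fact 1. Let $\mathcal P$ be a convex set over which linear functions can be maximized in nearly linear time. Suppose each point of $\mathcal P$ affinely determines zero-sum excess vectors $b^j$ on $G_j$, with $|b^j(C)|/c(\partial C)$ at most polylogarithmic on clusters. Allow $O(1)$ side constraints as in Fact 2. For $\eta\ge1/\mathrm{polylog}(n)$, in nearly linear time we find one of the following.*

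(a) *Potentials $Z^j$ such that $\sum_j\langle Z^j,b^j\rangle$, plus a nonnegative combination of the side constraints, is negative on all of $\mathcal P$.*

(b) *A point of $\mathcal P$ meeting the side constraints within $\eta$, and flows of congestion at most $\eta$ that cancel its excesses.*

*Outcome* (a) *is impossible if some point has zero excess and meets the side constraints.*

PROOF: Apply Fact 2 with error $\eta/Q$ to the side constraints and the constraints $\pm b^j(C)/c(\partial C)\ge0$. A combination with no answer gives (a). Otherwise Fact 1 routes the remaining excess. □

**Step III: A vector flow or a cut.** Suppose $\mathrm{en}(H)>0$. Discard the demands whose squared length is below $\mathrm{en}(H)/(2\sum_iw_i)$. This loses at most half the energy. A remaining demand has *scale* $r$, a power of two, if its length is in $[r,2r)$. There are $O(\log n)$ scales.

For each scale we use random Fourier features [21]. Draw $D/2=O(\log n)$ vectors $h\sim N(0,8I/r^2)$. Let $\psi_r(x)\in\mathbb R^D$ have the coordinates $\sqrt{2/D}\cos\langle h,v_x\rangle$ and $\sqrt{2/D}\sin\langle h,v_x\rangle$. These are unit vectors, and by Hoeffding's inequality all pairs satisfy

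$$\langle\psi_r(x),\psi_r(y)\rangle=e^{-4\|v_x-v_y\|^2/r^2}\pm0.01.$$

Each demand $\{x,x'\}$ has two *ports*, one at each end. The port $p$ at $x$ inherits the demand's weight $w_p$ and scale $r_p=r$. Its *normal* $u_p$ is $\psi_r(x)-\psi_r(x')$, scaled to unit length. The estimate above gives $\|u_p\|_\infty\le3/\sqrt D$ and

$$\langle u_p,\psi_r(y)\rangle\ge\tfrac12\quad\text{whenever }\|v_y-v_x\|\le r/10. \tag{2}$$

Put $\mathcal E=\sum_pw_pr_p^2$, so that $\mathcal E\ge\mathrm{en}(H)/4$. A *vector flow* consists of flows $f^r:E\to\mathbb R^D$ with

$$\operatorname{div}f^r(x)=\sum_{p\text{ at }x,\ r_p=r}w_pu_p,\qquad \sum_r\|f^r_e\|^2\le4c_e^2.$$

**Lemma 3** *If $w(\partial C)\le c(\partial C)$ for all clusters, then in nearly linear time we find either a vector flow or a cut with $c(\partial S)<2w(\partial S)$.*

PROOF: Apply Lemma 2 with one copy of $G$ per scale and coordinate. Let $\mathcal P$ be given by $\sum_r\|f_e^r\|^2\le c_e^2$, and let the excess be the error in the divergence. The two normals of a demand are opposite, so the hypothesis bounds the excess on clusters. For small $\eta$, outcome (b) gives a vector flow.

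In outcome (a), collect the potentials of $x$ into a vector $Z_x$. Maximizing over $\mathcal P$ gives

$$\sum_{xy\in E}c_{xy}\|Z_x-Z_y\|<\sum_{xy\in H}w_{xy}\|Z_x-Z_y\|. \tag{3}$$

Projecting on $O(\log n)$ Gaussian directions embeds $Z$ in $\ell_1$ with distortion 2. Some threshold cut of some coordinate then has the required sparsity. □

**Step IV: The ORACLE.** The next theorem is proved in Section 3.

**Theorem 4** *We are given vectors $v_x\in\mathbb R^d$ with $d=O(\log n)$, at most $2k$ ports as in Step III with $O(\log n)$ scales and weights in $[n^{-O(1)},n^{O(1)}]$, and a vector flow. Suppose that*

$$\|v_x-v_y\|^2\le\mathrm{polylog}(n)\cdot\mathcal E/\lambda(x,y)\quad\text{for all }x\ne y. \tag{4}$$

*In nearly linear expected time,* ORACLE *samples a weighted graph $F$ of nearly linear size whose expectation is routable with congestion $O(\sqrt{\log k})$. With high probability, $\mathrm{en}(F)=\Omega(\mathcal E)$ and $F(\partial C)\le O(\sqrt{\log k})\,c(\partial C)$ for all clusters.*

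**Step V: The matrix update.**

**Fact 3** ([4]) *Let symmetric matrices $M_t$ be chosen adaptively, with polylogarithmic norm and nearly linear multiplication time. Matrix MW produces $X_t\succeq0$ of trace 1 from $M_1,\dots,M_{t-1}$. After $R=\mathrm{polylog}(n)$ rounds, every vector $\chi$ satisfies*

$$\frac1R\sum_t\chi^TM_t\chi\le\|\chi\|^2\Big(\frac1R\sum_tM_t\bullet X_t+\frac1Q\Big).$$

Here $X_t$ is the normalized exponential of a matrix of polylogarithmic norm. As in [4], a Taylor expansion and a random projection give vectors $v_x\in\mathbb R^{O(\log n)}$ in nearly linear time, with each $\|v_x-v_y\|^2$ within a factor 2 of $(B_x-B_y)X_t(B_x-B_y)^T$. Thus $\mathrm{en}(F)$ is within a factor 2 of $B^TL_FB\bullet X_t$ for every $F$.

## 3. Implementing ORACLE using a billiard

A particle starting at port $p$ needs some number $T(p)$ of reflections to travel far. This number depends on counts of near neighbors, which the algorithm never computes. Sections 3.1 and 3.2 split the vector flow so that enough particles can run this long at low congestion. Section 3.3 analyzes the billiard, and Section 3.4 samples it.

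Fix the parameters

$$\epsilon=\tfrac1{128},\quad K=120000,\quad\delta=10^{-11},\quad\delta_1=(\epsilon\delta^2/12)^2,\quad\Lambda=15K\sqrt{\ln 2k}.$$

### 3.1. Local growth and single paths

Let $N(y,s)$ be the set of ports, of any scale, within distance $s$ of $y$. For a port $p$ of scale $r$ put

$$\rho(p)=\ln\frac{|N(p,3r)|}{|N(p,10\epsilon r)|}.$$

Call $p$ *active* if $\rho(p)\ge\ln2$. The small balls around the two ports of a demand are disjoint, so the port with the less populated ball is active. Active ports therefore carry at least half of $\mathcal E$.

For active $p$, let $T(p)$ be the least power of two that is at least $K\sqrt{\rho(p)}$. Let $a_s(p)$ be the largest $T(q)$ over active ports $q$ of scale $r_p$ within distance $s$ of $p$, or 0 if there is none. Put $\bar a(p)=a_{3\epsilon r_p}(p)$. Note that $\bar a(p)\le\Lambda$.

**Lemma 4** *There are numbers $A_r(e)\ge0$ with $\sum_rA_r(e)\|f^r_e\|\le\Lambda c_e$ such that $\bar a(p)\le A_r(e)$ whenever $r_p=r$ and an endpoint of $e$ is within $2\epsilon r$ of $p$.*

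PROOF: Let $\rho_r(y)=\ln(|N(y,4r)|/|N(y,5\epsilon r)|)$, or 0 if the denominator vanishes. The two radii differ by a factor below $2^7$, so telescoping gives $\sum_r\rho_r(y)\le7\ln2k$.

If a port $q$ of scale $r$ is within $5\epsilon r$ of $y$, inclusion of balls gives $\rho(q)\le\rho_r(y)$. So $A_r(xy)=2K\sqrt{\rho_r(x)+\rho_r(y)}$ has the second property. The first follows from Cauchy–Schwarz, since $4\sqrt{14}<15$. □

Cancel cycles in each coordinate of each $f^r$, and decompose that coordinate into paths between ports. The *mass* of a path is its flow value divided by $\sqrt D$. The paths of scale $r$ through $e$ have total mass at most $\|f_e^r\|$. The paths with an end at $p$ have total mass at most $w_p$.

Each path gives two *rays*, one from each end. A ray starts at a port, which is its initial *checkpoint*, and follows the path. It sets a new checkpoint whenever some coordinate of $v$ differs by more than $\epsilon r/\sqrt d$ from the last checkpoint. It stops at the first of the following events, with ties resolved in the order listed.

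1. A checkpoint is farther than $\epsilon r$ from the start. The ray offers the pair formed by the start and this checkpoint.
2. It has set $d$ new checkpoints. The ray offers the $d$ consecutive pairs of checkpoints.
3. The path ends. The ray offers the pair of its ends.

In the first two cases the ray is *long*, and its *gain* is $\epsilon^2r^2$. In the third it is *short*, and its gain is the squared distance between its ends. The offered pairs have energy at least the gain and can be routed along the ray. Every edge of a ray has an endpoint within $2\epsilon r$ of the start, and a short ray also ends within that distance. For a ray $P$, write $\bar a(P)$ for the value of $\bar a$ at its starting port.

**Lemma 5** *In nearly linear time we either find a graph $F$ as in Theorem 4 or conclude that*

$$\sum_P\bar a(P)\,\mathrm{mass}(P)\,\mathrm{gain}(P)<\delta_1\mathcal E. \tag{5}$$

PROOF: Consider the following system in variables $x_P\in[0,\Lambda]$:

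$$\sum_{P\ni e}x_P\,\mathrm{mass}(P)\le2\Lambda c_e\ \ (e\in E),\qquad\sum_Px_P\,\mathrm{mass}(P)\,\mathrm{gain}(P)\ge\delta_1\mathcal E.$$

After dividing by the right-hand sides, it has polylogarithmic width. Apply Fact 2 with $\eta=1/2$. An approximate solution gives $F$: take the offered pairs with weights $x_P\,\mathrm{mass}(P)$. Otherwise the system is infeasible. By Lemma 4, $x_P=\bar a(P)$ meets the capacity constraints, so (5) holds.

The paths are never written out. Dynamic trees [24] cancel cycles and decompose a scalar flow in nearly linear time, presenting each path as a tree path. On such a path, finding the next checkpoint, summing lengths over a subpath and adding a load to a subpath each take polylogarithmic time. Each MW iteration replays the decomposition. □

From now on we assume (5).

### 3.2. Choosing how long each particle runs

An *age* is a power of two in $[1,\Lambda]$. A *plan* consists of numbers $\beta_{p,a}\ge0$ with $\sum_a\beta_{p,a}\le1$, vectors $z_{p,a}\in\mathbb R^D$, and a flow $f^{r,a}$ for every scale and age, such that

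$$\operatorname{div}f^{r,a}(x)=\sum_{p\text{ at }x,\ r_p=r}(\beta_{p,a}w_pu_p+z_{p,a}).$$

Its *congestion* is $\max_e\sum_{r,a}a\|f_e^{r,a}\|/c_e$. Its *error* is $\sum_{p,a}r_p^2\|z_{p,a}\|/\mathcal E$.

**Lemma 6** *There is a plan with congestion at most $2\Lambda$, error at most $\delta$ and $\|z_{p,a}\|\le w_p$, in which every active $p$ has $\beta_{p,a}=1$ for some $a\ge T(p)$.*

PROOF: Draw $\theta$ uniformly from $[0,1]$. Give each port the label $a_s(p)$, where $s=\theta\epsilon r_p$. If this label $a$ is positive, set $\beta_{p,a}=1$. Put a path into $f^{r,a}$ if both its ends have label $a>0$ and at least one of its rays is short. Drop all other paths.

We have $\|f^{r,a}_e\|\le\|f^r_e\|$, and $f_e^{r,a}=0$ unless $a\le A_r(e)$. Summing over powers of two and using Lemma 4 bounds the congestion by $2\Lambda$.

Let $P$ be a ray from a port $p$ of scale $r$. We claim that

$$\Pr[\,p\text{ has a positive label and the path of }P\text{ is dropped}\,]\le\frac{4\sqrt{\bar a(P)\,\mathrm{gain}(P)}}{\epsilon r}.$$

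This is immediate if $\bar a(P)=0$ or $P$ is long. Otherwise let $\Delta\le2\epsilon r$ be the distance between the ends. Both labels lie between $a_{s-\Delta}(p)$ and $a_{s+\Delta}(p)$. So they differ only if $s$ is within $\Delta$ of a jump of the monotone function $s'\mapsto a_{s'}(p)$ on $(-\infty,3\epsilon r]$. There are at most $1+\log_2\bar a(P)\le2\sqrt{\bar a(P)}$ jumps, which proves the claim.

Let $m_p$ be the mass dropped at $p$ if its label is positive, and 0 otherwise. The claim, Cauchy–Schwarz and (5) give $\mathbb E\sum_pr_p^2m_p\le4\sqrt{\delta_1}\,\mathcal E/\epsilon$. Fix a $\theta$ that meets this bound.

The vector $-z_{p,a}$ is the dropped part of $w_pu_p$. So $\|z_{p,a}\|\le w_p$ and

$$\|z_{p,a}\|^2\le\|z_{p,a}\|_\infty\|z_{p,a}\|_1\le3w_pm_p.$$

By Cauchy–Schwarz again, the error is at most $(12\sqrt{\delta_1}/\epsilon)^{1/2}=\delta$. □

We must compete with this plan without knowing $T$. The next lemma does so. It is a relative of the stable lotteries of [11].

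Let items $p$ have nonnegative values $\mathrm{val}_p$ summing to 1. An *assignment* is an array $\beta_{p,j}\ge0$, $1\le j\le J$, with $\sum_j\beta_{p,j}\le1$. Write $\beta_p(\ge j)$ and $\beta_p(>j)$ for its tail sums. Its *score* against thresholds $(j_p)$ is $\sum_p\mathrm{val}_p\,\beta_p(>j_p)$.

**Lemma 7** *Let $\mathcal K$ be a set of assignments and $0<\gamma<1$. Suppose a procedure, given thresholds, returns an assignment whose score is at least the best score in $\mathcal K$ minus $\gamma$. Then we can make $R=\lceil(J+1)/\gamma\rceil$ calls so that the average answer $\bar\beta$ satisfies*

$$\sum_{p,j}\mathrm{val}_p\,\beta_{p,j}\Big(1-\frac{\bar\beta_p(\ge j)}{\gamma}\Big)_+\le3\gamma\qquad\text{for every }\beta\in\mathcal K.$$

PROOF: Each item keeps a counter $\tau_p$, initially 0. Call the procedure with $j_p=\lfloor\tau_p\rfloor$. On receiving $\beta^t$, set

$$\tau_p\leftarrow\big(\tau_p+\beta^t_p(>j_p)-\gamma\big)_+.$$

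Counters never exceed $J+1$. So the average score of the answers is at most $2\gamma$, and that of any fixed $\beta\in\mathcal K$ is at most $3\gamma$.

Fix $p$ and $j\ge1$. A step that ends with $\tau_p\ge j$ began with $j_p\ge j-1$. It therefore increases $(\tau_p-j)_+$ by at most $\beta_p^t(\ge j)-\gamma$. Other steps do not increase this quantity. Hence $j_p\ge j$ in at most a fraction $\bar\beta_p(\ge j)/\gamma$ of the calls. The displayed sum is thus at most the average score of $\beta$. □

**Lemma 8** *In nearly linear time we find a plan with congestion at most $3\Lambda$, error at most $2\delta$ and $\|z_{p,a}\|\le2w_p$, such that*

$$\sum_{p\text{ active}}\ \sum_{a\ge T(p)}\beta_{p,a}w_pr_p^2\ge\mathcal E/48.$$

PROOF: Apply Lemma 7 with ages as indices, $\mathrm{val}_p=w_pr_p^2/\mathcal E$ and $\gamma=1/12$. Let $\mathcal K$ consist of the assignments of all plans meeting the three bounds in Lemma 6.

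The procedure is Lemma 2. For each scale, age and coordinate, take a copy of $G$ and add a ground vertex. Join the ground to each port of that scale by an edge of capacity $w_p$, carrying the relevant coordinate of $\beta_{p,a}w_pu_p+z_{p,a}$. The excess is the divergence in this graph. It is bounded on clusters because all edges have polylogarithmic congestion.

The set $\mathcal P$ is given by the congestion bound, the conditions on $\beta$, and $\|z_{p,a}\|\le t_{p,a}\le w_p$. It is a product over edges and ports, so linear optimization is easy. One side constraint is $\sum r_p^2t_{p,a}/\mathcal E\le\delta$. The other is a target score. We try all multiples of $\gamma/2$ as targets and keep the best answer. For small $\eta$, absorbing the correcting flows into $f$ and $z$ gives a plan within the bounds of the present lemma. These bounds survive averaging.

Now compare with the plan of Lemma 6. Active ports have total value at least $1/2$, so Lemma 7 gives

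$$\sum_{p\text{ active}}\mathrm{val}_p\,\bar\beta_p(\ge T(p))\ge\gamma\,(1/2-3\gamma)=1/48.\qquad\square$$

We cancel cycles in each coordinate of this plan, which cannot increase its congestion.

### 3.3. The billiard

Fix a *commodity* $\kappa=(r,a)$, with flow $f=f^{r,a}$. Each nonzero vector $\beta_{p,a}w_pu_p$ with $r_p=r$ is a *regular mirror* located at $p$. Each nonzero $z_{p,a}$ with $r_p=r$ is a *stray mirror* there. Write mirror $q$ as $\mu_qu_q$, with mass $\mu_q>0$ and $\|u_q\|=1$.

For $g\in\mathbb R^D$, consider the scalar flow $\langle f,g\rangle$. Mirror $q$ is a source of $\mu_q\langle u_q,g\rangle$ units if this number is positive, and a sink if it is negative.

A *leg* starts at a source. At each vertex the particle picks an outgoing edge or a sink, with probability proportional to its flow. On reaching a sink $q$, it replaces $g$ by $g-2\langle u_q,g\rangle u_q$. This turns $q$ into a source, and the next leg begins. We obtain a Markov chain $(q_t,g_t)$ with

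$$g_t=g_{t-1}+2\xi_tu_{q_t},\qquad\xi_t=\langle u_{q_t},g_t\rangle>0. \tag{6}$$

Let $\mathcal N$ be the standard Gaussian measure, and put

$$\omega(q,dg)=\sqrt{2\pi}\,\mu_q\langle u_q,g\rangle_+\,\mathcal N(dg).$$

Mirror $q$ has total measure $\mu_q$. Given $q$, the variable $\xi=\langle u_q,g\rangle$ has density $\xi e^{-\xi^2/2}$. Thus $\mathbb E\xi^2=2$ and $\Pr[\xi<s]\le s^2/2$.

**Lemma 9** *The measure $\omega$ is invariant. One leg started from $\omega$ puts load at most $2\|f_e\|$ on each edge $e$.*

PROOF: Fix $g$ and release from each source its flow value. By induction on $i$, the amount using an edge or a sink during the first $i$ steps is at most its flow value. So the expected number of steps is finite, and everything is absorbed. Total supply equals total demand, so each sink receives exactly $\mu_q|\langle u_q,g\rangle|$.

Reflection preserves $\mathcal N$ and changes the sign of $\langle u_q,g\rangle$. This proves invariance. The load is at most $\sqrt{2\pi}\int|\langle f_e,g\rangle|\,d\mathcal N=2\|f_e\|$. □

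A *trip* starts from $\omega$ and makes $t$ legs, where $t$ is uniform in $\{1,\dots,a\}$. Let $\nu$ be the resulting measure on trips, summed over commodities. By Lemma 9 it is a flow of congestion at most $6\Lambda$, and both its start and its end have marginal $\mu$.

Put $\mathcal E'=\int r^2d\nu$. Lemma 8 gives $\mathcal E/48\le\mathcal E'\le(1+2\delta)\mathcal E$. Probabilities of trips refer to the distribution $r^2d\nu/\mathcal E'$. A trip is *far* if its ends are more than $\epsilon r/2$ apart.

**Lemma 10** *A trip is far with probability $\sigma\ge10^{-9}$.*

PROOF: We may assume $\sigma\le1/200$. Continue every trip to time $a$.

With probability at least $1/50$, the mirror $q_0$ is regular and belongs to an active port $p$ with $T(p)\le a$. If $q_a$ is farther than $\epsilon r$ from $q_0$, then $q_t$ is farther than $\epsilon r/2$ from one of them. By invariance this has probability at most $2\sigma$. Let $A$ be the event that the first condition holds and $q_a$ is within $\epsilon r$ of $q_0$. Then $\Pr[A]\ge1/100$.

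On $A$, let $\bar\psi$ be the average of $\psi_r$ over $N(p,10\epsilon r)$. We estimate

$$I=\mathbb E\big[\mathbf 1_A\,\langle g_a-g_0,\bar\psi\rangle/a\big]$$

in two ways.

*Lower bound.* By (2), $\langle u_{q_t},\bar\psi\rangle\ge1/2$ unless the trip is far or $q_t$ is stray. These exceptions have probability at most $\sigma+96\delta$, and the inner product is always at least $-1$. By (6) and Cauchy–Schwarz,

$$I\ge\mathbb E[\mathbf 1_A\xi_t]-3\sqrt{2(\sigma+96\delta)}\ge\tfrac1{2000}-3\sqrt{2(\sigma+96\delta)}.$$

The last step uses $\Pr[\xi_t<1/10]\le1/200$.

*Upper bound.* Let $\Theta(q,g)$ be the average of $\exp(\langle g,\psi_r(y)\rangle^2/8)$ over $y\in N(q,2r)$. Under $\omega$, given $q$, Cauchy–Schwarz gives $\mathbb E\Theta\le\sqrt\pi\cdot2^{1/4}<4$.

On $A$, for $s\in\{0,a\}$, we have $N(p,10\epsilon r)\subseteq N(q_s,2r)\subseteq N(p,3r)$. Jensen's inequality then gives

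$$\exp(\langle g_s,\bar\psi\rangle^2/8)\le e^{\rho(p)}\,\Theta(q_s,g_s).$$

Hence $|\langle g_s,\bar\psi\rangle|\le3\sqrt{\rho(p)}+3\sqrt{\Theta(q_s,g_s)}$. We also have $a\ge K\sqrt{\rho(p)}\ge K/2$. Invariance gives $\mathbb E\sqrt{\Theta(q_s,g_s)}\le2$ at both times, so $I\le30/K=1/4000$.

The two bounds give $\sigma+96\delta\ge3\cdot10^{-9}$. □

So the pairs formed by the ends of trips are routable with congestion $6\Lambda$ and have energy $\Omega(\mathcal E)$.

### 3.4. Sampling with low width

A trip may cross many edges of large capacity. We can simulate only a few such trips, so each needs a large weight. To keep the width small, we move their ends to well-connected vertices.

For a fixed commodity, let $\varphi(y)=\sum_{e\ni y}\|f_e\|+\sum_{q\text{ at }y}\mu_q$. The *rank* of $y$ is the least integer $j\ge1$ with $\varphi(y)\le2^j$. Ranks are at most $J=O(\log n)$. The rank of a trip is the largest rank it visits.

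We give each mirror $q$ a random vertex $\zeta(q)$, its *anchor*. Draw anchors $\zeta,\zeta'$ independently for the two ends of a trip of rank $j$. The trip is *admissible* if $\lambda(\zeta,\zeta')\ge2^j/Y$, where $Y$ is a sufficiently large polylogarithm. Let $F_0$ be the graph that joins each mirror $q$ to each vertex $y$ with weight $\mu_q\Pr[\zeta(q)=y]$.

**Lemma 11** *In nearly linear time we find anchor distributions such that $F_0$ has nearly linear size and is routable with congestion $O(\Lambda)$, and a trip is inadmissible with probability at most $7\cdot10^{-10}$.*

PROOF: An *anchoring* is a flow that, for some assignment $\beta$, sends $\beta_{q,j}\mu_q$ units from each mirror $q$ to vertices of rank at least $j$ in the commodity of $q$. Let $\mathcal K$ consist of the assignments of anchorings with congestion at most $6\Lambda$. Apply Lemma 7 with $\mathrm{val}_q=r^2\mu_q/\mathcal E'$ and $\gamma=10^{-10}$.

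The procedure is again Lemma 2 with a target score. For each commodity and each $j$, merge the vertices of rank at least $j$ into the ground. Join the ground to each mirror by an edge carrying $\beta_{q,j}\mu_q$, whose capacity is the weight $w_p$ of the mirror's port. The set $\mathcal P$ imposes the joint congestion bound and the conditions on $\beta$.

Decompose the corrected flows with dynamic trees. Discard flow that returns to the ground through a mirror edge, and trim flow that exceeds $\beta_{q,j}\mu_q$. Each mirror edge accounts for a loss of $O(\eta w_p)$. For small $\eta$ we obtain an anchoring of congestion at most $7\Lambda$ with the required score.

In the average anchoring, keep the $\gamma\mu_q$ units leaving $q$ that have the largest $j$, padding with empty paths if necessary. Let $\zeta(q)$ be the end of a random kept unit. Then $F_0$ has congestion at most $7\Lambda/\gamma$, and

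$$\Pr[\zeta(q)\text{ has rank below }j]\le(1-\bar\beta_q(\ge j)/\gamma)_+.$$

The trips, stopped at a vertex of largest rank, form an anchoring of congestion at most $6\Lambda$. So do the reversed trips. By Lemma 7, both anchors have rank at least that of the trip, except with probability $6\gamma$.

It remains to show that such anchors are usually well connected. Rank 1 is trivial, since $\lambda\ge1$. Fix a commodity, of total mirror mass $\mu(V)$, and a rank $j\ge2$. The relation $\lambda(x,y)\ge2^j/Y$ is an equivalence relation. Suppose the vertices of rank at least $j$ meet $s$ of its classes.

Greedily choose fewer than $s$ clusters, each of boundary capacity below $2^j/Y$, that separate these classes pairwise. They partition $V$ into regions of total boundary capacity at most $2s2^j/Y$, and the $s$ classes lie in different regions.

Each coordinate of $f$ is acyclic. So all its flow through a vertex $y$ of a region $U$ comes from $\partial U$ or from mirrors in $U$. Summing over coordinates gives

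$$\varphi(y)\le2\sqrt D\,\big(3\Lambda\,c(\partial U)+\mu(U)\big).$$

Take one vertex of rank at least $j$ from each class, and sum:

$$s2^{j-1}\le2\sqrt D\,\big(6\Lambda s2^j/Y+\mu(V)\big).$$

For $Y\ge48\Lambda\sqrt D$ this yields $s2^j\le8\sqrt D\,\mu(V)$.

The trips, extended to their anchors, have congestion $O(\Lambda)$. So those crossing a chosen cluster have measure $O(\Lambda\sqrt D\,\mu(V)/Y)$. Summing over ranks and commodities, the probability is $O(J\Lambda\sqrt D/Y)$, which is at most $\gamma$ for large $Y$. □

PROOF: **[Theorem 4]** We use the standard Monte Carlo device of Russian roulette. Let $N_0$ be a large polylogarithm, and make $N_0$ independent attempts from every mirror $q$.

An attempt draws $\theta$ uniformly from $[0,1]$ and simulates a trip from $q$. It is abandoned on reaching a vertex whose rank $j$ has $\mu_q2^{-j}<\theta$. If it completes an admissible trip of rank $j$, we add the pair $\{\zeta,\zeta'\}$ to a graph $F_1$ with weight $2^j/N_0$. The output is $F=F_0+F_1$.

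*Congestion.* A trip of rank $j$ survives with probability $\mu_q2^{-j}$, which is at most 1. So $\mathbb EF_1$ is exactly the demand of the admissible trips extended to their anchors. It is routable with congestion $O(\Lambda)$.

*Energy.* By Lemmas 10 and 11, a trip is far and admissible with probability at least $3\cdot10^{-10}$. Its ends $x,x'$ satisfy

$$\|v_x-v_{x'}\|^2\le3\big(\|v_x-v_\zeta\|^2+\|v_\zeta-v_{\zeta'}\|^2+\|v_{\zeta'}-v_{x'}\|^2\big).$$

Integrating gives $2\,\mathrm{en}(F_0)+\mathbb E\,\mathrm{en}(F_1)=\Omega(\mathcal E)$.

*Concentration.* By admissibility, one attempt adds at most $Y c(\partial C)/N_0$ to $F_1(\partial C)$. By (4), it adds at most $\mathrm{polylog}(n)\,Y\mathcal E/N_0$ to the energy. Chernoff bounds give both high-probability claims when $N_0$ is large enough.

*Time.* At a vertex $y$, propose an incident edge or mirror with probability proportional to its contribution to $\varphi(y)$. Accept with probability equal to its outgoing scalar flow divided by $\|g\|$ times that contribution. Let $o(y,g)$ be the total scalar flow through $y$. A visit takes $\|g\|\varphi(y)/o(y,g)$ proposals in expectation.

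By the proof of Lemma 9, visits during one leg have measure at most $\sqrt{2\pi}\,o(y,g)\,\mathcal N(dg)$. So under $\nu$ a commodity makes at most $a\sqrt{2\pi D}\,\varphi(y)$ proposals at $y$. The attempts, with roulette, multiply this by at most $N_0/\varphi(y)$. Each vertex therefore costs polylogarithmic expected time. □

## 4. Applications

### 4.1. General Sparsest Cut

PROOF: **[Theorem 1]** Multiply the demands by a power of two $\phi\in[n^{-O(1)},n^{O(1)}]$. We look for a cut with $c(\partial S)<2w(\partial S)$. If a cluster has $w(\partial C)>c(\partial C)$, return it. Otherwise run Fact 3, choosing $M_t$ as follows.

If $\mathrm{en}(H)\le1/Q$, put $F_t=0$. If not, run Lemma 3 and return its cut if it finds one. Given a vector flow, let $F_t$ be the output of ORACLE. Condition (4) holds by Lemma 1(a), since $\mathcal E\ge1/(4Q)$. Put

$$M_t=B^T(L_H-K_1L_{F_t})B.$$

For a large constant $K_1$, every round has $M_t\bullet X_t\le2/Q$ with high probability. The norm of $M_t$ is polylogarithmic by Lemma 1(b).

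Suppose no cut is returned, and let $\bar F$ be the average of the $F_t$. For an optimal cut $S^*$, Fact 3 and Lemma 1(c) give

$$w(\partial S^*)\le K_1\bar F(\partial S^*)+3\,c(\partial S^*).$$

Count rounds that are not reached as $F_t=0$. Then $\mathbb E\bar F(\partial S^*)\le O(\sqrt{\log k})\,c(\partial S^*)$. By Markov's inequality, a cut is returned with probability at least $2/3$ once $\phi$ exceeds a suitable $O(\sqrt{\log k})\,\Phi$. Its sparsity for the original demands is below $2\phi$.

Try each $\phi$ for $O(\log n)$ runs, stop any run that exceeds ten times the bound on its expected time, and return the best cut. □

### 4.2. Expander flows for general demands

PROOF: **[Theorem 2]** Multiply the demands by $\Phi/2$, so that Lemma 3 cannot return a cut. Let $X\succeq0$ be the Gram matrix of some vectors with $L_H\bullet X>0$. Project them to $O(\log n)$ dimensions with constant distortion.

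Lemma 5 or Lemma 10 gives a graph $F$ that is routable with congestion $6\Lambda$ and has $L_F\bullet X\ge\alpha\,L_H\bullet X$, for an absolute constant $\alpha>0$. Neither lemma uses (4). The graphs routable with this congestion form a compact convex set. By the minimax theorem, one of them satisfies $L_F\succeq\alpha L_H$. Divide it by $6\Lambda$. □

### 4.3. Min UnCut

We first need cuts that separate many demands at once.

**Lemma 12** *We are given $1\le b\le n^{O(1)}$ and a multiset of $O(n)$ pairs, all separated by an unknown cut $S^*$ of capacity at most $b$. In $\tilde O(m)$ time we find, with high probability, a cut of capacity $O(b\sqrt{\log n})$ that separates a constant fraction of the pairs.*

PROOF: Give the pairs equal weights with total $W=K_2b\sqrt{\log n}$, for a large constant $K_2$. It suffices to find a random cut of expected capacity $O(W)$ that separates weight $\Omega(W)$ in expectation, since we can then sample and check.

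Scan the clusters. Whenever the remaining demand across $C$ exceeds $c(\partial C)$, mark $C$ and delete that demand. The marked clusters have total boundary capacity at most $W$. The symmetric difference of a random subset of them separates each deleted pair with probability $1/2$. So we may assume that weight at least $W/2$ remains. It meets the hypothesis of Lemma 3.

Append a zero column to $B$, and pad $\chi_{S^*}$ to a vector $\chi$ with $\|\chi\|^2=Qb$. Run Fact 3, multiplying the vectors $v_x$ by $\sqrt{Qb}$. The *advantage* of a round is $\chi^TM_t\chi-Qb\,M_t\bullet X_t$. By Fact 3 its average is at most $b$.

Let $U$ be the set of remaining pairs of length below $1/2$. If $w(U)\ge W/4$, take $M_t=B^TL_UB$. The advantage is at least $w(U)/2\ge W/8$.

Otherwise the longer pairs have weight at least $W/4$ and $O(\log n)$ scales. Give all of them ports and run the proof of Lemma 3, with one change. We also let $\mathcal P$ choose half of these pairs (rounded up), or a convex combination of such halves, to supply the divergence. Linear optimization over $\mathcal P$ is then done by sorting.

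In outcome (a), inequality (3) holds for every half. Take the half that is shortest under $Z$, and let $\tau$ be the largest length in it. Then $\sum c_{xy}\|Z_x-Z_y\|<W\tau$, and at least half of the longer pairs have $Z$-length at least $\tau$. Cut by the parity of $\lfloor\langle g,Z_x\rangle/\tau+\theta\rfloor$, with $g$ Gaussian and $\theta$ uniform in $[0,1]$. An edge is cut with probability at most $\|Z_x-Z_y\|/\tau$. A pair of $Z$-length at least $\tau$ is cut with constant probability, so we are done.

In outcome (b), we have a vector flow for reduced weights, with $\mathcal E\ge W/16$. The point returned is an average of polylogarithmically many halves, so the nonzero weights are polynomially bounded. Lemma 1(a) gives (4). Call ORACLE and take $M_t=-B^TL_FB$. The advantage is at least $\Omega(W)-F(\partial S^*)$.

By Markov's inequality, with constant probability the terms $F(\partial S^*)$ average to $O(b\sqrt{\log n})$. For large $K_2$, a full run would then have average advantage above $b$, which is impossible. So outcome (a) occurs with constant probability. Repeat $O(\log n)$ times. □

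PROOF: **[Theorem 3]** Treat each connected component separately, solving bipartite ones directly. Replace each vertex $x$ by $x^+$ and $x^-$, and each edge $xy$ by $x^+y^-$ and $x^-y^+$. The new graph is connected. An optimal bipartition gives a cut of capacity $2\,\mathrm{OPT}$ that separates every pair $\{x^+,x^-\}$. Guess $b$ within a factor 2 above this capacity.

Given a distribution $(\pi_x)$, apply Lemma 12 to $\lfloor2n\pi_x\rfloor$ copies of each pair. The resulting cut separates constant $\pi$-mass. By Fact 2 we obtain polylogarithmically many cuts of capacity $O(b\sqrt{\log n})$, such that each pair is separated by at least a constant fraction $\alpha$ of them.

We round as Kleinberg and Tardos do [13]. Repeatedly draw one of these cuts $S$ at random. Each unassigned vertex whose pair is separated gets the sign of its copy in $S$. With high probability, all vertices are assigned after $O(\log n)$ draws.

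For an edge $xy$, consider the first draw that separates the pair of $x$ or of $y$. If it cuts neither copy of the edge, it assigns opposite signs to $x$ and $y$. So $xy$ is left uncut with probability at most $\alpha^{-1}\Pr[S\text{ cuts a copy of }xy]$. The expected cost is $O(b\sqrt{\log n})$. Return the best of $O(\log n)$ trials over all guesses. □

## 5. Conclusions and Future Work

For general SPARSEST CUT and MIN UNCUT, the ratios given by SDP relaxations can be reached in nearly linear time. The constants and the power of $\log n$ are large, so the algorithms are not practical as they stand.

The billiard needs undirected edges, since changing the sign of $g$ reverses the flow. Our proofs therefore do not cover directed cuts or MIN 2CNF DELETION. They also use unit-cost real arithmetic, and we have not analyzed the required precision.
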